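\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\sm}{\setminus}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\title{The exact cost of searching for rare alternatives\\ by uniform filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ independent tests with a known null law, of which at most $k\ll m$ are alternatives. The alternatives may cluster in any member of a class $\C$ of rejection regions. A procedure is scored by its true discoveries minus a multiple of its false ones, so that a rejection pays off when its local false discovery rate is below $\alpha$. For every class of Vapnik--Chervonenkis dimension $o(k)$, we determine the minimax loss against the best region up to $o(k)$. It equals, with constant one, the apparent gain of the most convincing cluster in a sample of pure noise. The lower bound shows that the whole excess of such a cluster can be transplanted into a fresh sample, where no procedure can find it. The upper bound is attained by a uniform filter, which also controls the false discovery rate in finite samples under arbitrary alternatives. We compute the loss for $p$-values with several modes and for multivariate Gaussian statistics with an unknown direction of effect.
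\end{abstract}

\textbf{keywords}: False discovery rate (FDR), local FDR, filtering of $p$-values, minimax regret, scan statistic, spurious clusters.

\section{Introduction}

Large testing problems offer a possibility that a single test does not: the data can tell us where to look for the alternatives. The usual model is the mixture
\begin{equation}\label{mix}
X_i\overset{\text{i.i.d.}}{\sim}(1-\pi)F_0+\pi F_1,\qquad i=1,\ldots,m .
\end{equation}
Its best rejection regions are level sets of the local false discovery rate $\mathrm{Lfdr}(x)$, the probability that a test with $X_i=x$ is null \cite{Efron,SunCai}. The procedure of Benjamini and Hochberg \cite{BH} rejects small $p$-values, which suits level sets that are intervals starting at zero.

Jiang and Morgenthaler \cite{JM} observe that long-tailed statistics produce clusters away from zero. They propose to delete $p$-values wherever these look uniform and to search among the survivors. They also argue heuristically that alternatives which leave no cluster after filtering are beyond the reach of any generic procedure. Pure noise has clusters of its own, however. How many alternatives do these conceal, and can a filter find all the others? There is also a question of validity, since the FDR bound in \cite{JM} is proved for a region fixed in advance.

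We study these questions in a more general model. The statistics $X_1,\ldots,X_m$ are independent, with values in a standard Borel space. The nulls have a known non-atomic law $F_0$, which is uniform in the case of $p$-values. Each alternative has an arbitrary law of its own. A \emph{configuration} specifies which tests are alternatives and what their laws are. Fix $0<\alpha<1$ and write
\[
\tau=\frac{1-\alpha}{\alpha},\qquad \mu=mF_0,\qquad \varepsilon=\frac km .
\]
A procedure with $T$ true and $V$ false discoveries has the \emph{gain} $T-\tau V$. This is the weighted classification criterion of \cite{SunCai}. In model (\ref{mix}), a rejection has positive expected gain exactly when $\mathrm{Lfdr}<\alpha$.

Let $\C$ be a class of Borel sets, called \emph{regions}, that contains $\emptyset$ and has Vapnik--Chervonenkis (VC) dimension at most $d\ge1$. For measurability we take $\C$ countable. An oracle knows the configuration and rejects the points in the best region. The cost of having to search is the minimax regret
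\begin{equation}\label{regret}
r_m=\inf_{\text{procedures}}\ \sup_{\text{configurations}}
\Big\{\sup_{C\in\C}\E(\text{gain of }C)-\E(\text{gain of the procedure})\Big\}.
\end{equation}
The configurations have at most $k$ alternatives. The procedures may be randomized and may reject any subset of the tests.

Our goal is a formula for $r_m$ that has the exact constant and holds for every class with $d=o(k)$. Theorem~\ref{main} provides one, in terms of the null law alone. For unions of $J$ intervals of $p$-values, and $k$ not too small, it gives
\[
r_m=\frac{J\log(1/\varepsilon)}{\theta}+o(k),\qquad\text{where }\theta>0\text{ solves }\alpha(e^\theta-1)=\theta .
\]
Earlier results on learned rejection regions and on planted structures are compared with ours in Section~\ref{disc}.

\section{The limits of uniform filtering}

\subsection{Clusters in pure noise}

Let $N(B)$ be the number of points in $B$ among $m$ independent draws from $F_0$. An observer who attributes the excess $N(B)-\mu(B)$ to alternatives estimates the gain of $B$ by $N(B)-\mu(B)/\alpha$. For a Borel set $D$ with $\tau\mu(D)\le k$, put
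\begin{equation}\label{Lambda}
Z_D=\sup_{C\in\C}\ \min\Big\{N(C\sm D)-\frac{\mu(C\sm D)}{\alpha},\ k-\tau\mu(C\cup D)\Big\},
\qquad \Lambda_m=\sup_D\E Z_D .
\end{equation}
The set $D$ stands for a known zone holding $\tau\mu(D)$ evenly spread alternatives, so that rejecting any part of it is neutral. It matters when the regions have a large part in common. The second term of the minimum records that only $k$ alternatives are available. Note that $0\le Z_D\le k$.

\begin{theorem}[The cost of searching]\label{main}
Fix $\alpha$, and let the sample space, $F_0$, $\C$, $d$ and $k$ depend on $m$ in any way such that $k/m\to0$ and $d/k\to0$. Then
\[
r_m=\Lambda_m+o(k).
\]
The formula remains true if the infimum in (\ref{regret}) is restricted to procedures with $\mathrm{FDR}\le\alpha$ in every configuration. If $d\log(1/\varepsilon)=O(k)$, it also remains true when all the alternatives must share one law, with a density with respect to $F_0$.
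\end{theorem}

The lower bound is proved in this section and the upper bound in Section~\ref{test}. A region with $\tau\mu(C)>k$ does not affect $Z_D$ and has expected gain at most $\varepsilon k$. We therefore assume from now on that
\[
\tau\mu(C)\le k\qquad\text{for all }C\in\C .
\]
The letter $K$ denotes constants that depend only on $\alpha$. We identify a finite set of points with its counting measure, and ``with high probability'' means with probability tending to one.

We use three standard facts about a class of subsets of a set $A$ with VC dimension at most $v\geq1$; see \cite[Chapter 13]{BLM} and \cite[Section 2.6]{VW}.
\begin{enumerate}
\item[(V1)] If $R$ counts independent points, not necessarily identically distributed, or the points of a Poisson process, then $\E\sup_B|R(B)-\E R(B)|\le K\sqrt{v\,\E R(A)}$.
\item[(V2)] The class has at most $\zeta^{-v}e^{\zeta n}$ traces on $n$ points, for every $0<\zeta\le1$.
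\item[(V3)] For $0<\delta<1$, there are at most $(K/\delta)^{Kv}$ members such that every member differs from one of them by a set of $\mu$-measure at most $\delta\mu(A)$.
\end{enumerate}
By (V2), unions of $L$ regions form a class of dimension at most $KdL\log(2L)$.

\begin{prop}\label{conc}
For all $y>0$, $\ \P(Z_D>\E Z_D+y)\le\exp(-y^2/(Kk))$.
\end{prop}

\begin{proof}
For any region $C$, at most $k+k/(1-\alpha)+1$ of the sample points suffice to achieve the minimum in (\ref{Lambda}). Call these its witnesses. Moving a witness lowers the minimum by at most one, and moving any other point does not lower it. Let $Z^{(i)}$ be the infimum of $Z_D$ over the position of the $i$-th point. Taking $C$ arbitrarily close to optimal, we get $\sum_i(Z_D-Z^{(i)})^2\le Kk$. An almost sure bound $v$ on this sum implies the upper tail bound $e^{-y^2/(2v)}$ \cite[Theorem 6.7]{BLM}.
\end{proof}

\subsection{Large $m$ and small $\varepsilon$}\label{lower}

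The idea of the lower bound is to take the best cluster of an auxiliary null sample, remove points from it until the remainder looks uniform, and use the removed points as the alternatives.

Fix $0<\eta<1/4$ and a set $D$ as in (\ref{Lambda}). Put
\[
\beta=1-\eta,\qquad \Gamma=e^{1/\eta},\qquad k_D=k-\tau\mu(D).
\]
The constants in $O(\cdot)$ do not depend on $\eta$. The terms $o(\cdot)$ may depend on $\eta$, but they are uniform in $D$. Unless stated otherwise, the point processes of this section live on the complement of $D$.

Let $Y$ be a Poisson process with intensity $c\mu$, where $\beta^2\le c\le1$. Choose a region $C=C(Y)$ that attains the supremum in $Z_D$ to within one, with $Y$ in place of $N$. Put $A=C\sm D$, and select by a fixed rule a set $Y^\circ\subset Y\cap A$ of size $\min\{Y(A),\lfloor k_D+\mu(A)\rfloor\}$. Then $|Y^\circ|\le Kk$ and
\begin{equation}\label{value}
\E\big(|Y^\circ|-\mu(A)/\alpha\big)\ge \E Z_D-O(\eta k)-o(k).
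\end{equation}
Indeed, the minimum in (\ref{Lambda}) equals $\min\{N(A),k_D+\mu(A)\}-\mu(A)/\alpha$. Build $N$ from the first $m$ terms of an i.i.d.\ null sequence, and $Y$ from the first $\mathrm{Poisson}(cm)$ terms. By symmetry, each of the $O(k)$ witnesses of a nearly optimal region for $N$ is missing from $Y$ with probability at most $2\eta+o(1)$. This gives (\ref{value}).

We next describe the shape of the cluster by a step function. The proof is the weak regularity argument of Frieze and Kannan \cite{FK}. The \emph{grid} is the set $\{1,1+\eta,1+2\eta,\ldots\}\cap[1,\Gamma]$.

\begin{prop}[Shape of a cluster]\label{shape}
There is a partition of $A$ into cells $P$, generated by at most $n_0=n_0(\eta,\alpha)$ regions, with the following property. On each cell let $g_0$ be the largest grid value not exceeding $\max\{1,Y^\circ(P)/\mu(P)\}$, with $0/0=0$, and let $g_0=1$ outside $A$. For every grid value $\gamma$, the function $g=\min(g_0,\gamma)$ satisfies
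\begin{equation}\label{calib}
\sum_{P:\ g_P>1}\big(g_P\,\mu(P\cap C')-Y^\circ(P\cap C')\big)_+\le\eta^6k\qquad\text{for all }C'\in\C,
\end{equation}
where $g_P$ is the value of $g$ on $P$.
\end{prop}

\begin{proof}
Let $\omega=Y^\circ+\mu$, so that $\omega(A)\le Kk$, and let $p_P=Y^\circ(P)/\omega(P)$. Start from the trivial partition. As long as some region $C'$ has
\[
\sum_P\big|Y^\circ(P\cap C')-p_P\,\omega(P\cap C')\big|>\frac{\eta^6k}{1+\Gamma},
\]
split every cell by $C'$. By the Cauchy--Schwarz inequality, the square of the left side is at most $\omega(A)$ times the resulting increase of $\sum_Pp_P^2\,\omega(P)$. This last sum lies in $[0,\omega(A)]$, so the number of steps is bounded in terms of $\eta$ and $\alpha$. If $g_P>1$, then $g_P/(1+g_P)\le p_P$. On subsets of $P$ we thus have $g_P\mu-Y^\circ\le(1+g_P)(p_P\omega-Y^\circ)$, which gives (\ref{calib}).
\end{proof}

Call a function a \emph{profile} if it equals one outside some $C\sm D$ and takes grid values on the cells cut out of $C\sm D$ by at most $n_0$ regions. By (V2), for every fixed $\zeta>0$,
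\begin{equation}\label{count}
\text{the profiles have at most }e^{\zeta n+o(k)}\text{ restrictions to any $n$ points.}
\end{equation}

For the rest of this section, $N'$ is a Poisson process with intensity $\beta\mu$. Given a random finite set $S$ independent of $N'$, we observe $X=S\cup N'$. Let $\tilde S$ be a conditionally independent copy of $S$ given $X$. With $q_u=\P(u\in S\mid X)$ for $u\in X$, we have
\begin{equation}\label{overlap}
\E\sum_{u\in X}q_u^2=\E|S\cap\tilde S| .
\end{equation}
We bound the right side by the planting argument of \cite{AC,MNSZ}. Suppose that $X$ has a density $f$ with respect to the law of $N'$, and that the conditional law of the unobserved variables given $X=x$ is $\Pi(x,\cdot)/f(x)$. Let $B$ be an event involving the original variables and their conditionally independent copy. Since $\P(f(X)\le a)\le a$ for every $a$,
\begin{equation}\label{plant}
\P(B)\le e^{-\eta^5k}+e^{\eta^5k}\,\E\,\Pi(X,B).
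\end{equation}
Here $\Pi(X,B)$ is the mass of those values of the copy for which $B$ occurs.

\begin{prop}[A spurious excess can be hidden]\label{hide}
There are a random region $C$ and a random finite set $S\subset C\sm D$, with $\E|S|^2=O(k^2)$, such that
\begin{enumerate}
\item[(i)] $\E\big(|S|-\tau\mu(C\sm D)\big)\ge\E Z_D-O(\eta k)-o(k)$;
\item[(ii)] $|S|\le\beta k_D+o(k)$ with high probability;
\item[(iii)] $\E|S\cap\tilde S|\le2\eta k+o(k)$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $c=\beta^2$. Given $Y$, put each $u\in Y^\circ$ into $S$ independently with probability $1-1/g(u)$. Here $g=\min(g_0,\gamma)$, and $\gamma$ is the largest grid value for which $\E(|S|\mid Y)\le\beta k_D$. Chebyshev's inequality gives (ii).

The conditional mean of $|S|$ is zero for $\gamma=1$ and grows by at most $\eta|Y^\circ|$ from one grid value to the next. On each cell, $Y^\circ(P)/g_0\le(1+\eta)\mu(P)+Y^\circ(P)/(\Gamma-\eta)$. At the top of the grid the mean is therefore at least $|Y^\circ|-\mu(A)-O(\eta k)$. Since $|Y^\circ|-\mu(A)\le k_D$, the same lower bound holds at the chosen $\gamma$. Now (i) follows from (\ref{value}).

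For (iii), call the triple $(S,Y\sm S,X)$ \emph{typical} if
\begin{equation}\label{typ}
\sum_{u\in(Y^\circ\sm S)\cap C'}\log g(u)\ \ge\sum_{u\in(X\sm S)\cap C'}\log g(u)-\eta^5k\qquad\text{for all }C'\in\C .
\end{equation}
Given $Y$, the left sum has mean at least $\int_{C'}\log g\,d\mu-\eta^6k$, by (\ref{calib}). The right sum has mean $\beta\int_{C'}\log g\,d\mu$. Applying (V1) in each of the boundedly many cells shows that the triple is typical with high probability.

The intensity of $Y$ is $\beta$ times that of $N'$. For every $\Phi\ge0$ this gives the exchange identity
\begin{equation}\label{switch}
\E\sum_{s\subset Y}\Phi(s,Y\sm s,N'\cup s)=\E\sum_{s\subset N'}\beta^{|s|}\,\Phi(s,Y,N').
\end{equation}
Indeed, by the multivariate Mecke formula \cite[Theorem 4.4]{LP}, both sides equal
\[
\sum_{j\ge0}\frac{\beta^{2j}}{j!}\int\E\,\Phi(s,Y,N'\cup s)\,\mu^{\otimes j}(ds).
\]
Let $p(s,y)$ be the probability that exactly $s$ is selected when the auxiliary sample is $s\cup y$. Identity (\ref{switch}) shows that $X$ has a density, and that for the unobserved pair $(S,Y\sm S)$ we may take
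\[
\Pi(x,\cdot)=\sum_{s\subset x}\beta^{|s|}\,\E\big[p(s,Y^*)\,\mathbf 1\{(s,Y^*)\in\cdot\,\}\big],
\]
where $Y^*$ is an independent copy of $Y$.

Let $B$ be the event that the copy is typical and $|\tilde S\cap A|\ge\eta k$, where $A$ is the set belonging to the \emph{original} sample $Y$. Condition on $A$ and on $x_0=X\cap A$. Then $X\sm A=N'\sm A$ is still a Poisson process. In the sum defining $\Pi$, write $s=t\cup b$ with $t\subset x_0$ and $b\subset N'\sm A$. The probability $p(s,Y^*)$ is a product over the points of $s\cup Y^*$. Split it as $p_{\rm in}\,p_{\rm out}$, according to whether the point lies in $A$.

Let $g^*$ be the profile computed from $s\cup Y^*$. If $(s,Y^*,X)$ is typical, then (\ref{typ}) with $C'=C$ yields
\[
p_{\rm in}\le e^{\eta^5k}\,Q_{g^*}(t)\le e^{\eta^5k}\max_gQ_g(t),
\qquad Q_g(t)=\prod_{u\in t}\Big(1-\frac1{g(u)}\Big)\prod_{u\in x_0\sm t}\frac1{g(u)} .
\]
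The maximum runs over all profiles, so it depends on neither $b$ nor $Y^*$. For fixed $t$, identity (\ref{switch}) applied outside $A$ gives
\[
\E\sum_{b\subset N'\sm A}\beta^{|b|}\,p_{\rm out}=1 .
\]
This holds because the left side of (\ref{switch}) then adds up the probabilities of all possible selections outside $A$ from the one auxiliary sample $t\cup Y^*$. Consequently
\[
\E\,\Pi(X,B)\le e^{\eta^5k}\,\beta^{\eta k}\ \E\sum_{t\subset x_0}\max_gQ_g(t).
\]
Each $Q_g$ is a probability distribution on the subsets of $x_0$. The last sum is thus at most the number of restrictions of profiles to $x_0$. Since $|x_0|\le Kk+N'(A)$ and $\zeta$ in (\ref{count}) is arbitrary, its mean is $e^{o(k)}$. By (\ref{plant}),
\[
\P(B)\le e^{-\eta^5k}+\exp\big(2\eta^5k-\eta^2k+o(k)\big)\longrightarrow0 .
\]
The copy is typical with high probability, $S\cap\tilde S\subset\tilde S\cap A$, and $|S|\le Kk$. This proves (iii).
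\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
We draw a configuration at random. The alternatives are the points of $S$, as point masses, together with a $\mathrm{Poisson}(\beta\tau\mu(D))$ number $j$ of tests with law $F_0(\cdot\mid D)$. They receive uniformly random indices. By (ii), there are at most $k$ of them with high probability. If there are more, we use the configuration without alternatives.

An oracle that rejects $C$ loses only $O(\eta k)$ on $C\cap D$. By (i), its mean gain is at least $\E Z_D-O(\eta k)-o(k)$. It remains to show that every procedure has mean gain at most $O(\eta k)+o(k)$.

Given the data and the number $j$, the alternatives in $D$ are a uniformly random subset of the points in $D$. If $n_D$ nulls fall in $D$, the conditional gain from that set is at most $(j-\tau n_D)_+$, which has mean $o(k)$.

For the points outside $D$, take the nulls from an i.i.d.\ sequence $U_1,U_2,\ldots$, let $\nu$ be $\mathrm{Poisson}(\beta m)$, and put $N'=\{U_1,\ldots,U_\nu\}\sm D$. With high probability $\nu\le m-k$ and $j+|S|\le k$. On this event, the data can be assembled from $X$ and from variables independent of $(S,X)$. These are the alternatives in $D$, the $U_i\in D$ with $i\le\nu$, the sequence $U_{\nu+1},U_{\nu+2},\ldots$ used to fill up to $m$ points, and a random ordering.

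The procedure thus induces a randomized rule for selecting points of $X$. Let this rule select nothing if the assembly is impossible, or if it would select more than $k/(1-\alpha)$ points. On the event above, such a large selection has negative gain, so the rule does at least as well as the procedure does outside $D$. The gain of the rule is bounded in absolute value by $Kk$, and that of the procedure is at most $k$. The complementary event therefore contributes $o(k)$. Finally, the mean gain of the rule is at most
\[
\E\sum_{u\in X}\big(q_u-\tau(1-q_u)\big)_+\le\frac1{1-\alpha}\,\E\sum_{u\in X}q_u^2\le O(\eta k)+o(k),
\]
by (\ref{overlap}) and (iii). Take the supremum over $D$, and let $m\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{remark}
By (\ref{overlap}) and the Cauchy--Schwarz inequality, any $n$ points chosen from $X$ contain on average at most $(n\,\E|S\cap\tilde S|)^{1/2}$ points of $S$. As $\eta\to0$, every filter that keeps $O(k)$ points thus deletes all but a negligible number of these alternatives.
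\end{remark}

\subsection{Behavior for a common alternative law}

In model (\ref{mix}) all the alternatives have the same law. To cover this case we plant the profile of the cluster in place of its points. In this subsection, constants may also depend on a bound for $d\log(1/\varepsilon)/k$.

\begin{prop}\label{smooth}
If $d\log(1/\varepsilon)=O(k)$, then Proposition~\ref{hide} holds with a set $S$ that is, given $C$ and a random profile $g$, a Poisson process with intensity $\beta(g-1)\mu$.
\end{prop}

With this choice, the alternatives in the preceding proof form a Poisson process with intensity $\beta(\tau\mathbf 1_D+g-1)\mu$. Given $g$ and their number, they are i.i.d.\ with a density. That proof then gives the last assertion of Theorem~\ref{main}.

\begin{proof}
Take $c=1$ and $g=\min(g_0,\gamma)$, where $\gamma$ is the largest grid value with $\int(g-1)\,d\mu\le k_D$. Then (ii) holds.

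\emph{The size of $S$.} Let $E$ be the union of the cells with $Y^\circ(P)>\Gamma\mu(P)$. We have
\[
\int(g_0-1)\,d\mu\ge|Y^\circ|-Y(E)-(1+\eta)\mu(A),
\]
and one grid step changes $\int(g-1)\,d\mu$ by at most $\eta\mu(A)$. So (i) follows as before once we show that $Y(E)=O(\eta k)$ with high probability.

Pool $Y$ with an independent Poisson process $W$ of intensity $M\mu$, where $M$ is fixed. Given the pooled sample, each point belongs to $Y$ independently with probability $1/(M+1)$. With high probability, $\C$ has at most $(KMm/d)^d\le e^{Kk+o(k)}$ traces on the pooled sample.

First take $M=1$. With high probability $W(C)\le2k/\tau$, so a union bound over the traces gives $Y(C)\le Kk$ with high probability. Now take $M=\Gamma$. Since $\mu(E)\le Kk/\Gamma$, with high probability the pooled sample has at most $K\Gamma k$ points in $C$ and at most $Kk$ in $E$. To count the possible traces of such a set $E$, choose the trace of $C$ first and then apply (V2) inside it. This gives at most $e^{Kk+o(k)}$ traces, each with at most $2^{Kk}$ subsets. Hence $\P(Y(E)\ge y)\le o(1)+e^{Kk+o(k)}\Gamma^{-y}$. As $\log\Gamma=1/\eta$, the claim follows.

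\emph{A bound on likelihood ratios.} For a set $A'$ disjoint from $D$, write
\[
\ell_{A'}(g,Y)=\sum_{u\in Y\cap A'}\log g(u)-\int_{A'}(g-1)\,d\mu,\qquad
I_{A'}(g)=\int_{A'}(g\log g-g+1)\,d\mu .
\]
We claim that, uniformly over fixed sets with $\tau\mu(A')\le k$,
\begin{equation}\label{sht}
\E\sup_{\text{profiles }g}\exp\ell_{A'}(g,Y)\le e^{o(k)} .
\end{equation}
Take $W$ as above, with $M\ge\Gamma$. Since $\log\{(M+g)/(M+1)\}\le(g-1)/M$, Jensen's inequality gives
\[
\exp\ell_{A'}(g,Y)\le\E_W\Big[\prod_{u\in Y\cap A'}g(u)\prod_{u\in W\cap A'}\frac{M+1}{M+g(u)}\Big].
\]
Given the pooled sample, each of its $n$ points in $A'$ contributes an independent factor with mean $g/(M+1)+M/(M+g)\le1+\Gamma^2/M^2$. Sum over the restrictions of $g$, using (\ref{count}) with $\zeta=M^{-2}$. The left side of (\ref{sht}) is then at most
\[
\E\exp\big(2\Gamma^2n/M^2+o(k)\big)\le\exp\big(K\Gamma^2k/M+o(k)\big).
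\]
Since $M$ is arbitrary, (\ref{sht}) follows.

\emph{The overlap.} Given $Y$, the process $X$ has intensity $\beta g\mu$. By (V1), with high probability all $C'\in\C$ satisfy
\begin{equation}\label{typ2}
\sum_{u\in X\cap C'}\log g(u)\le\beta\int_{C'}g\log g\,d\mu+\eta^5k,\qquad
|S\cap C'|\le\int_{C'}(g-1)\,d\mu+\eta k .
\end{equation}
Let $B$ be the event that the profile $\tilde g$ of the copy satisfies the first inequality for all $C'$ and that $\int_A(\tilde g-1)\,d\mu\ge\eta k$. The kernel $\Pi(X,\cdot)$ weights an independent sample $Y^*$, with profile $g^*$, by the likelihood ratio
\[
\exp\Big(\sum_{u\in X}\log g^*(u)-\beta\int(g^*-1)\,d\mu\Big).
\]
Given $A$ and $Y^*$, the factor coming from outside $A$ has mean one. On $B$, the factor coming from $A$ is at most $\exp(\beta I_A(g^*)+\eta^5k)$. Grid values satisfy $g\log g-g+1\ge\eta(g-1)/3$, so $I_A(g^*)\ge\eta^2k/3$ on $B$. Moreover, (\ref{calib}) and $\log g^*\le1/\eta$ give $I_A(g^*)\le\ell_A(g^*,Y^*)+\eta^5k$. By (\ref{plant}) and (\ref{sht}),
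\[
\P(B)\le e^{-\eta^5k}+\exp\big(3\eta^5k-\eta^3k/3+o(k)\big)\longrightarrow0 .
\]
The second inequality of (\ref{typ2}), applied to the copy, now shows that $|\tilde S\cap A|\le2\eta k$ with high probability. Since $\E|S|^2=O(k^2)$, this proves (iii).
\end{proof}

\section{An optimal multiple test based on uniform filtering}\label{test}

The obvious procedure rejects the region with the largest estimated gain. It cannot be expected to attain $\Lambda_m$, because it pays for all the false discoveries whenever that region is spurious. We therefore proceed in two stages. A filter first chooses a small set of survivors so that the \emph{deleted} points look as uniform as possible. The surviving set is then examined with points that played no part in choosing it.

Let $L=\lfloor c_\alpha(k/d)^{1/6}\rfloor$, where $c_\alpha>0$ is a small constant. If $L=0$, nothing is rejected. The optima below need only be attained to within one.
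\begin{enumerate}
\item Assign each test independently and uniformly to one of $L$ folds. Let $R_j(B)$ count the points of fold $j$ in $B$, and let $R_{-j}(B)$ count those of the other folds.
\item Among the unions $D$ of at most $L$ regions, choose $D_j$ to minimize
\[
\rho_j(D)=\sup_{C\in\C}\ \min\Big\{R_{-j}(C\sm D)-\frac{\mu(C\sm D)}{\alpha},\ k-\tau\mu(C)\Big\}.
\]
Delete the points of fold $j$ that lie outside $D_j$.
\item Among the sets $B=C\cap D_j$ with $C\in\C$, choose $B_j$ to maximize $R_j(B)-\mu(B)/(\alpha L)$. Call the resulting value $G_j$. Since $\emptyset$ is available, we may take $G_j\ge0$.
\item If $G=\sum_jG_j\ge k/L$, reject for every $j$ the points of fold $j$ in $B_j$. Otherwise reject nothing.
\end{enumerate}

\subsection{Finite-sample control of the FDR}

\begin{theorem}\label{fdr}
If $c_\alpha$ is small enough, the procedure has $\mathrm{FDR}\le\alpha$ for all $m\ge k\ge1$ and every configuration, including those with more than $k$ alternatives.
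\end{theorem}

\begin{proof}
Let $N_j$ count the nulls of fold $j$, and let $n_j$ be their number. Put
\[
W_j=\sup_{C\in\C}\big\{N_j(C\cap D_j)-\mu(C\cap D_j)/L\big\},\qquad W=\sum_jW_j .
\]
Given the assignment to folds and the points of the other folds, $D_j$ is fixed and these nulls are i.i.d. We have $F_0(D_j)\le L\varepsilon/\tau$ and $F_0(C)\le\varepsilon/\tau$. By (V1),
\begin{equation}\label{EW}
\E W_j\le K\,\E\sqrt{d\,n_jL\varepsilon}+K\varepsilon\,\E(n_j-m/L)_+\le K\sqrt{dk}.
\end{equation}
Suppose that $G\ge k/L$. The number of rejections is then
\[
R=G+\sum_j\frac{\mu(B_j)}{\alpha L}\le G+\frac{k}{1-\alpha},
\]
so that $R\ge k/L$ and $G/R\ge(1-\alpha)/(2L)$. The number of false discoveries satisfies
\begin{equation}\label{V}
V\le\sum_j\mu(B_j)/L+W=\alpha(R-G)+W .
\end{equation}
Hence the false discovery proportion is at most $\alpha-\alpha(1-\alpha)/(2L)+LW/k$. This bound also holds when nothing is rejected. By (\ref{EW}),
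\[
\mathrm{FDR}\le\alpha-\frac{\alpha(1-\alpha)}{2L}+KL^2\sqrt{d/k},
\]
which is at most $\alpha$ when $2Kc_\alpha^3\le\alpha(1-\alpha)$.
\end{proof}

\subsection{Convergence of the regret as $m\to\infty$}

The next result completes the proof of Theorem~\ref{main}.

\begin{theorem}\label{upper}
If $k/m\to0$ and $d/k\to0$, the regret of the procedure is at most $\Lambda_m+o(k)$, uniformly over configurations with at most $k$ alternatives.
\end{theorem}

We first show that the larger sets used by the filter do not increase (\ref{Lambda}).

\begin{prop}\label{window}
Uniformly over fixed sets $D^*$ with $\tau\mu(D^*)\le Lk$,
\[
\E\sup_{C\in\C}\ \min\Big\{N(C\sm D^*)-\frac{\mu(C\sm D^*)}\alpha,\ k-\tau\mu(C)\Big\}\le\Lambda_m+o(k).
\]
\end{prop}

\begin{proof}
By (V3), there are $M\le(KL^2)^{Kd}=e^{o(k)}$ sets $D^{(l)}=C_l\cap D^*$ such that every $C\cap D^*$ differs from one of them by measure at most $k/L$. Each has $\tau\mu(D^{(l)})\le k$. For the index $l$ corresponding to $C$, we have $C\sm D^*\subset C\sm D^{(l)}$ and
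\[
\mu(C\sm D^{(l)})\le\mu(C\sm D^*)+k/L,\qquad \mu(C\cup D^{(l)})\le\mu(C)+k/L .
\]
The supremum is therefore at most $\max_lZ_{D^{(l)}}+k/(\alpha L)$. By Proposition~\ref{conc}, the mean of this maximum is at most $\Lambda_m+K\sqrt{k\log(2M)}$. Finally, $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
If the procedure rejects, its gain is $R-V/\alpha\ge G-W/\alpha$, by (\ref{V}). Otherwise its gain is $0\ge G-k/L$. By (\ref{EW}), its mean gain is at least $\E G-o(k)$.

Condition on the values of the alternatives, and let $S$ be their counting measure. Fix a region $C^*$. Its expected gain is at most $(S-\tau\mu)(C^*)+\varepsilon k$. It thus suffices to show that
\begin{equation}\label{goal}
(S-\tau\mu)(C^*)-\E G\le\Lambda_m+o(k).
\end{equation}
Let $\Delta_j$ be the supremum of $|R_j(B)-(S+\mu)(B)/L|$ over the sets $B=C^*\cap D$ and $B=C^*\sm D$, where $D$ is a union of at most $L$ regions. All these sets lie in $C^*$, so (V1) gives
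\[
\E\Delta\le KL\sqrt{dk\log(2L)}+K\varepsilon k=o(k),\qquad\text{where }\Delta=\sum_j\Delta_j .
\]
The set $C^*\cap D_j$ is a candidate in step 3. Hence $LG_j\ge(S-\tau\mu)(C^*\cap D_j)-L\Delta_j-L$. Together with $G_j\ge0$, this yields
\[
(S-\tau\mu)(C^*)-LG_j\le\min\big\{(S-\tau\mu)(C^*\sm D_j),\ k-\tau\mu(C^*)\big\}+L\Delta_j+L .
\]
Now $S-\tau\mu=S+\mu-\mu/\alpha$ and $(S+\mu)(C^*\sm D_j)\le R_{-j}(C^*\sm D_j)+\Delta+Kk/L$. The minimum above is therefore at most $\rho_j(D_j)+\Delta+Kk/L$.

To bound $\rho_j(D_j)$, construct a comparison set $D^*$ from $S$ alone. Start with $\emptyset$, and add a region as long as one covers more than $k/L$ new alternatives. This stops within $L$ steps, and then $S(C\sm D^*)\le k/L$ for all $C$. By step 2, $\rho_j(D_j)\le\rho_j(D^*)+1$. Complete the nulls to a null sample of size $m$, so that $R_{-j}\le S+N$. Proposition~\ref{window} then gives $\E\rho_j(D^*)\le\Lambda_m+o(k)$. Averaging over $j$ proves (\ref{goal}).
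\end{proof}

\subsection{Explicit values}

For $t>0$ and $x\ge0$, let $I(t,x)=(t+x)\log(1+x/t)-x$. Given $h\ge0$, let $x(t)\ge0$ solve $I(t,x)=h$, and put
\[
\lambda(h)=\sup_{t>0}\big[\min\{x(t),1\}-\tau t\big].
\]
In the two classes below we use rational parameters, to keep them countable.

\begin{theorem}\label{examples}
Let $\varepsilon\to0$ and $0\le h<\infty$. Then $r_m/k\to\lambda(h)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $F_0$ is uniform on $(0,1)$, the regions are the unions of at most $J\ge1$ intervals, and $J\log(1/\varepsilon)/k\to h$.
\item[(b)] $F_0$ is standard Gaussian on $\mathbb R^q$ with $q\ge\log m$, the regions are the half-spaces, and $q\log\log(1/\varepsilon)/(2k)\to h$.
\end{enumerate}
If $\theta>0$ solves $\alpha(e^\theta-1)=\theta$, then $\lambda(h)=h/\theta$ for all $h\le\theta+\alpha-1$.
\end{theorem}

\begin{proof}
By convex duality,
\begin{equation}\label{dual}
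x(t)=\inf_{s>0}\frac{h+(e^s-1-s)t}{s}.
\end{equation}
The choice $s=\theta$ gives $x(t)-\tau t\le h/\theta$. Equality holds when $x/t=e^\theta-1$, and at that point $x=h/(\theta+\alpha-1)$. This proves the last assertion.

The VC dimensions are $2J$ and $q+1$, and both are $o(k)$. By Theorem~\ref{main}, we need only compute $\Lambda_m$. We check two statements.
\begin{enumerate}
\item[(U)] For all $s,\delta>0$, with high probability and uniformly in $D$,
\[
\sup_{C\in\C}\big\{sN(C\sm D)-(e^s-1)\mu(C\sm D)\big\}\le(h+\delta)k .
\]
\item[(L)] If $t<1/\tau$ and $0<x<x(t)$, then with probability at least $e^{-o(k)}$ some region has $\mu(C)\le(t+o(1))k$ and $N(C)\ge(t+x-o(1))k$.
\end{enumerate}
By compactness, finitely many $s$ approximate the infimum in (\ref{dual}) uniformly on $[0,1/\tau]$, where $x(0)=0$. Since $Z_D\le k$, (U) implies $\Lambda_m\le(\lambda(h)+o(1))k$. By Proposition~\ref{conc}, (L) implies $\E Z_\emptyset\ge(\lambda(h)-o(1))k$. We shall use the fact that, for a fixed set $B$,
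\begin{equation}\label{mgf}
\E\exp\{sN(B)-(e^s-1)\mu(B)\}\le1 .
\end{equation}

(a) Round the end points outwards to a grid of mesh $\delta\varepsilon/J$. This adds at most $2\delta k$ to the measure. The rounded regions have at most $(K/(\delta\varepsilon))^J$ choices of left end points and $(K/\delta)^J$ choices of lengths, so their number is $e^{hk+o(k)}$ at most. A union bound with (\ref{mgf}) gives (U), since $\delta$ is arbitrary.

For (L), cut $(0,1)$ into $J$ equal blocks, and place in each block $\lfloor1/(t\varepsilon)\rfloor$ disjoint intervals of measure $tk/J$. By Stirling's formula, one such interval holds at least $(t+x)k/J$ points with probability $\varepsilon^{I(t,x)/h+o(1)}$, and $I(t,x)<h$. Multinomial counts are negatively associated, so each block contains such an interval with probability $1-o(1)$. Taking one from every block that does gives (L).

(b) Put $z=\sqrt{2\log(1/\varepsilon)}$, so that $q\log z=hk+o(k)$. For a unit vector $u$, write $C(u,a)=\{y:\langle u,y\rangle\ge a\}$.

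For (U), enlarge each region until its measure is a positive multiple of $\delta k$. This leaves boundedly many thresholds $a$, all with $a/z\to1$. Let $C'=C(u',a-\sqrt\delta/z)$. By (\ref{mgf}) and Markov's inequality, with high probability the average of $\exp\{sN(C'\sm D)-(e^s-1)\mu(C'\sm D)\}$ over uniform $u'$ is at most $k$. A cap of angular radius $\delta/z$ has probability at least $e^{-hk-o(k)}$. By Jensen's inequality, the average of the exponent over every such cap is at most $hk+o(k)$.

Take $C=C(u,a)$, and let $u'=u\cos\phi+w\sin\phi$ be uniform in the cap around $u$, with $w\perp u$. For small $\delta$, a point $y\in C$ can miss $C'$ only if $|\langle w,y\rangle|\ge1/(2\sqrt\delta)$. This has probability at most $4\delta|y_\perp|^2/(q-1)$, where $y_\perp$ is the component of $y$ orthogonal to $u$. Since $q\ge\log m$, all sample points have $|y|^2\le9q$ with high probability. On average over the cap, therefore,
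\[
N(C'\sm D)\ge(1-K\delta)N(C\sm D),\qquad \mu(C\sm C')\le4\delta\mu(C).
\]
Also $\mu(C')\le(1+K\sqrt\delta)\mu(C)$, so the average of $\mu(C'\sm C)$ is at most $K\sqrt\delta\,k$. Inserting these bounds gives first $N(C\sm D)=O(k)$ and then (U), since $\delta$ is arbitrary.

For (L), choose $a$ with $\mu(C(u,a))=tk$. By a volume bound, there are $e^{hk-o(k)}$ directions at mutual angles $\phi\ge(\log z)/z$. The intersection of two of the corresponding regions lies in a half-space with threshold $a/\cos(\phi/2)$. Its measure is thus at most $tk\exp\{-a^2\tan^2(\phi/2)/2\}=o(k)$. Each region holds at least $(t+x)k$ points with probability $e^{-kI(t,x)+o(k)}$. By Chernoff's bound with parameter $\log(1+x/t)$, two given regions both do so with probability at most $e^{-2kI(t,x)+o(k)}$. Since $I(t,x)<h$, the second moment method gives (L).
\end{proof}

Numerically, $\theta\approx4.51$ for $\alpha=0.05$ and $\theta\approx3.61$ for $\alpha=0.1$. Case (b) shows that the cost can be far below the order $d\log(1/\varepsilon)$ suggested by the VC dimension.

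\begin{remark}
In the Cauchy shift model of \cite{JM}, the set $\{\mathrm{Lfdr}\le\alpha\}$ is an interval or is empty when $\pi$ is small. Take $J=1$ and $k=\lceil2\pi m\rceil$, and condition on which tests are alternatives. If $\pi\to0$ and $\pi m/\log m\to\infty$, then $h=0$. The filter therefore controls the FDR and attains the gain of the Bayes rule up to $o(\pi m)$, whatever the shift.
\end{remark}

\section{Discussion}\label{disc}

\subsection{Local FDR, scans and learned rejection regions}

Chen, Ying and Arias-Castro \cite{CYA} scan all intervals of $p$-values and obtain asymptotic FDR control when the fraction of alternatives is fixed. Zhao \cite{Zhao} analyzes a related interval procedure at the precision $m^{-1/2}$ of the empirical distribution function. Huang and Xu \cite{HX} estimate the oracle region of a fixed mixture by kernel methods. Blanchard, Lee and Scott \cite{BLS} and Marandon et al.\ \cite{Ada} give upper bounds on the loss of power for regions learned from a class, the latter with finite-sample FDR control. These last two papers know the null only through a sample, which is a harder setting. To our knowledge, no earlier result gives the minimax cost of each individual class together with its constant.

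Step 3 of our procedure maximizes an excess mass in the sense of M\"uller and Sawitzki \cite{MS}. Learning the rule for one fold from the other folds follows Ignatiadis and Huber \cite{IH}. For a single interval, the value $\log m/\theta$ of the spurious gain is an instance of the classical law for maximal segmental sums \cite{KD}. What is new is that this value is also the minimax regret.

\subsection{Planted structures}

Sharp thresholds for \emph{detecting} a cluster are known for many geometric classes; see Arias-Castro, Cand\`es and Durand \cite{ACD}. For recovery, the closest work is that of Lee, Pernice, Rajaraman and Zadik \cite{LPRZ}. They find exact thresholds for sufficiently dense planted subgraphs. For an arbitrary family of planted sets, they find the thresholds up to a constant factor in the noise level.

Their general lower bound, like ours, builds on the second moment proof \cite{MNSZ} of the spread lemma \cite{ALWZ}. That argument sums over all the subsets in which two candidate solutions can overlap, and so loses a constant factor. In Proposition~\ref{hide}, the unselected points of the auxiliary cluster imitate the null. The weights of the subsets then form the probability distribution $Q_g$, and the loss disappears.

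\subsection*{Conclusions}

For every class of VC dimension $o(k)$, the clusters of pure noise measure exactly what is lost by not knowing where the alternatives are. A uniform filter loses no more than this and keeps the FDR below $\alpha$. The heuristic of \cite{JM} thus becomes a minimax theorem.

The result has limits. It is of first order, so when $\Lambda_m=o(k)$ it shows that the oracle can be matched but does not give the optimal rate. Its benchmark is the gain, and an oracle that spends an FDR budget on points with $\mathrm{Lfdr}>\alpha$ is a different one. The lower bound for a common alternative law needs $d\log(1/\varepsilon)=O(k)$, which covers case (a) of Theorem~\ref{examples} but not case (b) with $h>0$. Finally, we assume independence and a known null law, and we make no claim that the filter can be computed quickly for a general class.

\end{document}
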